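# Memory versus matrix-vector products in matrix-free preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine, up to logarithmic factors, how many matrix-vector products can be saved in the worst case by a preconditioner which occupies the memory of $k$ vectors. We consider the normal equation of an interior point method, of order $m$ and with condition number at most $\kappa\le m^{O(1)}$. The data are integers of $O(\log m)$ bits, and the constraint matrix is accessed through exact products with vectors of such integers. We prove that the number of products needed to halve the residual for a new right-hand side is $\min\{\sqrt\kappa,\,m/k\}$, up to a factor $O(\log^5 m)$. The lower bound holds for every preconditioner of this size, however it is computed, and for every randomized solver. It also holds for real data. Hence, with fewer than $m/\sqrt\kappa$ vectors, no preconditioner improves the worst case of the unpreconditioned iteration by more than logarithmic factors. The bound $O(m/k)$ is attained, for every $k\le m$, by a randomized preconditioner which uses exact integer arithmetic and is built from $O(m)$ products.

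**Keywords** Matrix-free · Interior point methods · Limited-memory preconditioner · Lower bounds · Time-memory trade-off

## 1 Introduction

The matrix-free interior point method of Gondzio [13] works under two restrictions. The constraint matrix is used only in matrix-vector products, and the preconditioner has to fit into about $k$ vectors, where $k$ is dictated by the available memory. The method regularizes the Newton system, which bounds its condition number $\kappa$, and then preconditions it with $k$ columns of a Cholesky factor. The first step comes with a guarantee: $O(\sqrt\kappa)$ products halve the error. The gain from the second step is supported in [13] by a heuristic argument and by experiments.

There are many ways to spend $k$ vectors, among them refined partial factorizations [3], quasi-Newton and spectral preconditioners [14], and Nyström approximations [11]. They work well when the spectrum is favourable, for example when it has only a few outliers. We ask about the two restrictions themselves. If the stored information may be anything at all, how many products does a backsolve need? The question matters because one matrix serves several right-hand sides when centrality correctors are used [13], and it serves a whole long step in [18].

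Lower bounds on the number of products were proved by Braverman et al. [5] and were recently made sharp by Dereziński, Epperly and Meyer [7] and by Shamir [25]. They give $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products in high dimension. The solver in these results starts with no knowledge of the matrix, so they do not apply once a preconditioner is available. The memory lower bounds of Marsden et al. [21] concern nonsmooth functions and rely on a nonlinear oracle.

On the algorithmic side, Eberly et al. [9] showed that over a finite field an inverse can be stored in $O(km)$ field elements and applied with $O(m/k)$ products. Their block Krylov construction does not directly give real approximations with short words. For integer data, Liu, Nguyen and Yang [20] solve a system in linear space with $\tilde O(m^2)$ products. Kelner [19] obtains an approximate solution at the bit cost of $\tilde O(m)$ products, by perturbing the matrix so that the lifting steps of Dixon [8] become cheap.

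We show that for integer data of logarithmic length, polynomial condition number and exact products, the answer is $\min\{\sqrt\kappa,m/k\}$ up to logarithmic factors. Memory is therefore of almost no use in the worst case until $k$ reaches about $m/\sqrt\kappa$. Beyond that point the cost is inversely proportional to $k$.

The main contribution is the lower bound. Following Borodin and Cook [4], we guess the stored information and solve many systems with it. This requires a proof that a solver without a preconditioner succeeds on $g$ right-hand sides only with probability $e^{-\tilde\Omega(mg)}$, even when it makes nearly $m$ products in total. We use a random matrix whose eigenvalues are spread evenly on a logarithmic scale. The whole history of an adaptive algorithm on this matrix turns out to be described by one nilpotent matrix. The minors of its resolvent are polynomials of low degree, and a classical polynomial inequality applies to them.

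The matching preconditioner starts from the perturbation idea of [19] and stores $k$ checkpoints of a single lifting sequence, in the spirit of Hellman [16].

The remaining sections are arranged as follows. In Sect. 2 we define the model and state the results. In Sect. 3 we analyse adaptive products with the random matrix, and in Sect. 4 we show that they reveal few small singular values. In Sect. 5 we pass to integer data and complete the lower bound. In Sect. 6 we construct the preconditioner. Section 7 contains our conclusions.

## 2 Normal equation with limited memory

For linear and separable quadratic programs the regularized Newton system of [13] reduces to

$$Gy=f,\qquad G=A\Theta A^T+R_d. \tag{1}$$

Here $A$ is the $m\times n$ constraint matrix, the diagonal matrix $\Theta$ collects the barrier terms, the Hessian and the primal regularization, and $R_d$ is the diagonal dual regularization. Fixed-point data become integer after scaling.

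We use Euclidean and spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The letters $c,C,C_0,C_1$ denote positive absolute constants, with $C_0$ and $C_1$ sufficiently large. We fix $m\ge2$, an integer $\ell\ge C_0\ln m$ and a number $1\le\kappa\le2^\ell$.

**Assumption A1** *The entries of $A$, $\Theta\ge0$, $R_d\ge0$ and $f\ne0$ are integers of modulus at most $2^\ell$, and $n\le 2^\ell$. The matrix $G$ is positive definite with condition number at most $\kappa$.*

**Assumption A2** *The system is solved by an $(S,t,w)$-scheme, which has two stages. The set-up maps $(A,\Theta,R_d)$ to a string of $S$ bits. The backsolve receives this string, $\Theta$, $R_d$ and $f$. It adaptively requests at most $t$ exact products of $A$ or $A^T$ with integer vectors whose entries have modulus at most $2^w$, and it returns a vector $y$. For all data satisfying A1,*

$$\|Gy-f\|\le\tfrac12\|f\| \tag{2}$$

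*holds with probability at least $2/3$.*

Both stages may use unlimited time and working memory, and they may share random bits free of charge. The string may contain a partial Cholesky factor, the diagonal of $G$, approximate eigenvectors or anything else. A column of $G$ costs two products.

**Theorem 2.1** *Every $(S,t,w)$-scheme with $w\ge\ell$ satisfies*

$$t+1\ \ge\ \frac{c}{\ln^4m}\cdot\frac{\ell}{w}\cdot\min\Big\{\sqrt\kappa,\ m,\ \frac{m^2}{S}\Big\}. \tag{3}$$

*This remains true if the scheme is required to work only when $n=2m$ and $A$ has condition number at most $2$. If $A$ ranges over real matrices and products with arbitrary real vectors are allowed, then (3) holds without the factor $\ell/w$.*

**Theorem 2.2** *For every integer $1\le k\le m$ there is a scheme with $S\le C_1km\ell$, $w\le C_1\ell$ and $t\le16m/k+14$. Its set-up accesses $A$ through at most $10m$ products, and both stages run in $O((km+n)\ell)$ bits of memory. With probability at least $2/3$ over the set-up, $\|Gy-f\|\le2^{-\ell}\|f\|$ holds for all $f$ in A1 simultaneously.*

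**Corollary 2.3** *For $1\le k\le m$ let $t^*$ be the least $t$ for which a $(C_1km\ell,\,t,\,C_1\ell)$-scheme exists. Then*

$$\frac{c}{\ln^4m}\min\Big\{\sqrt\kappa,\frac{m}{k\ell}\Big\}\ \le\ t^*+1\ \le\ C\min\Big\{\sqrt\kappa,\frac mk\Big\}.$$

*Proof* In view of the two theorems, it suffices to give a scheme with $t=O(\sqrt\kappa)$. We store the least power of two $\Lambda\ge\|G\|$. There is a polynomial $\pi$ of degree $\tau=O(\sqrt\kappa)$ with $|1-x\pi(x)|\le1/4$ on $[\Lambda/(2\kappa),\Lambda]$. Its Chebyshev coefficients on this interval are $O(\kappa/\Lambda)$.

We evaluate $\pi(G)f$ by the three-term recurrence and round every vector. A rounding error is propagated by a Chebyshev polynomial of the second kind, so it grows at most $\tau+1$ times. Errors of norm $\epsilon$ therefore change the residual by $O(\kappa\tau^3\epsilon)$, and $O(\ell)$ bits per entry suffice. □

## 3 Adaptive products with a graded random matrix

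In Sects. 3–5 we assume that $m$ exceeds a suitable absolute constant, because otherwise (3) is trivial for small $c$. We set

$$J=\lceil(3500\ln m)^2\rceil,\quad p=2J+2,\quad d=8\Big\lfloor\frac{m}{800p}\Big\rfloor,\quad K=15\sqrt{m/d}.$$

Then $m/(200p)\le d\le m/(100p)$ and $K\le426\sqrt J$.

We fix $\xi\in[1/m,1/2]$. The *nodes* $\nu_1,\dots,\nu_p$ are the numbers $\pm\xi^{j/J}$, $j=0,\dots,J$, ordered so that $\nu_1=\xi$. Every point $x$ of the set $\mathcal E=[-1,-\xi]\cup[\xi,1]$ has the form

$$x=(1+s)\nu_a\quad\text{with}\quad |s|\le\frac{\ln m}{J}\le\frac1{8K} \tag{4}$$

for some $a$. Let $X$ be an $m\times pd$ matrix of independent standard Gaussian entries, and let

$$D=\operatorname{diag}(\nu_1I_d,\dots,\nu_pI_d),\qquad H=\tfrac1mXDX^T. \tag{5}$$

We call $X$ *regular* if all its singular values lie in $[0.8\sqrt m,\,1.2\sqrt m]$. Since $pd\le m/100$, this happens with probability at least $1-2e^{-m/200}$ [6, Theorem II.13].

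Consider a deterministic algorithm which makes $T\le d/2$ products with $H$. By linearity we may assume that its queries $q_1,\dots,q_T$ are orthonormal. We write $W=[q_1,\dots,q_T]$ and $B=X^TW$. For a matrix with $pd$ rows, the subscript $a$ denotes its $a$th block of $d$ rows.

**Lemma 3.1** *On an enlarged probability space there are a $pd\times T$ matrix $Z$ of independent standard Gaussian entries and a strictly upper triangular $T\times T$ matrix $U$ such that*

$$B_a=Z_a(I-\nu_aU)^{-1},\qquad a=1,\dots,p. \tag{6}$$

*Proof* We use Gaussian conditioning, as in [2]. At step $i$ we reveal $b_i=X^Tq_i$ and then $XDb_i=mHq_i$. The query $q_i$ is determined by what was revealed earlier.

Let $P_i$ be the orthogonal projector onto the span of $Db_1,\dots,Db_{i-1}$. Each revealed number is a linear functional of $X$ selected on the basis of the past. The entries of $(I-P_i)X^Tq_i$ are functionals orthogonal to all those revealed before step $i$. Indeed, they are orthogonal to $X^Tq_j$ because $q_i\perp q_j$, and to $XDb_j$ because $(I-P_i)Db_j=0$. Hence, conditionally on the past, $(I-P_i)b_i$ is a centred Gaussian vector with covariance $I-P_i$.

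Let $z_1',\dots,z_T'$ be independent auxiliary standard Gaussian vectors, and put $z_i=(I-P_i)b_i+P_iz_i'$. Each $z_i$ is standard Gaussian conditionally on the past, so the $z_i$ are independent. Moreover, $b_i-z_i$ is a combination of $Db_1,\dots,Db_{i-1}$. Thus $B=Z+DBU$ with $U$ strictly upper triangular, and the $a$th block of this equation is (6). □

The same matrix $U$ appears in every block. It depends on $Z$ in a way which we do not control, so we will use only the singular values of the blocks $Z_a$. We write $\ln^+x=\max\{\ln x,0\}$ and

$$\Phi(Z_a)=\sum_{i=1}^T\ln^+\frac{\sqrt d}{12\,\sigma_i(Z_a)}.$$

**Lemma 3.2** *For every $\alpha>0$ we have $\Pr[\Phi(Z_a)>\alpha]\le2e^{-\alpha d/4}$.*

*Proof* Let $\pi_j$ be the product of the $j$ smallest singular values of $Z_a$, and let $V$ contain the corresponding right singular vectors. For an independent $T\times j$ standard Gaussian matrix $\Omega$,

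$$\pi_j^{-2}\det(V^T\Omega)^2\le\det\big(\Omega^T(Z_a^TZ_a)^{-1}\Omega\big). \tag{7}$$

We use the standard laws of Wishart determinants [23, Theorems 3.2.11 and 3.2.15]. The factor $\det(V^T\Omega)^2$ is independent of $Z_a$ and is distributed as $\prod_{i\le j}\chi^2_i$. The right-hand side of (7) is distributed as $\prod_{i\le j}\chi^2_{T-i+1}/\chi^2_{d-T+i}$. In each product the variables are independent.

Take the integer $s=d/8$. The moment formulae for $\chi^2$ variables give

$$\mathbb E(\chi^2_i)^s\ge s!\ge(s/e)^s,\qquad \mathbb E(\chi^2_{T-i+1})^s\le(3d/4)^s,\qquad \mathbb E(\chi^2_{d-T+i})^{-s}\le(d/4)^{-s}.$$

Therefore $\mathbb E\,\pi_j^{-2s}\le(24e/d)^{js}$. With $\pi_0=1$ we have $e^{\Phi(Z_a)}=\max_j(\sqrt d/12)^j/\pi_j$, and so

$$\mathbb E\,e^{2s\Phi(Z_a)}\le\sum_{j\ge0}(e/6)^{js}\le2.$$

Markov's inequality completes the proof. □

We will apply this lemma with $\alpha$ of order $1+S/d$. A string of $S$ bits can make that many singular values of $Z_a$ small, and the next section has to tolerate these exceptions.

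## 4 From the nilpotent resolvent to small singular values

For a square matrix $Y$ and $r>0$ we define

$$\Psi_r(Y)=\sum_i\ln^+\frac{\sigma_i(Y)}r=\max_{j\ge0}\ \ln\frac{\sigma_1(Y)\cdots\sigma_j(Y)}{r^j}.$$

The product of the $j$ largest singular values is submultiplicative [17, Theorem 3.3.4], so

$$\Psi_{rr'}(YY')\le\Psi_r(Y)+\Psi_{r'}(Y'). \tag{8}$$

Let $U$ be a real strictly upper triangular $T\times T$ matrix, and let $F(x)=(I-xU)^{-1}$. We first show that a bound at a node extends to a neighbourhood of that node.

**Lemma 4.1** *If $\Psi_K(F(\nu))\le\alpha$, then $\Psi_{2K}\big(F((1+s)\nu)\big)\le4\alpha$ for all $|s|\le1/(8K)$.*

*Proof* Let $\sigma_i$ be the singular values of $F(\nu)$. Truncating them at $K$, we write $F(\nu)-I=E_0+E_1$, where $\|E_0\|\le2K$ and $E_1$ has singular values $\max\{\sigma_i-K,0\}$.

For complex $s$ with $|s|\le1/(4K)$ we have $\|(I-sE_0)^{-1}\|\le2$ and

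$$I-(1+s)\nu U=(I-\nu U)(I-sE_0)\,Y(s),\qquad Y(s)=I-s(I-sE_0)^{-1}E_1. \tag{9}$$

The singular values of the last factor satisfy

$$\sigma_i(Y(s))\le1+\frac{\max\{\sigma_i-K,0\}}{2K}\le\max\{1,\sigma_i/K\}.$$

Hence $\ln|\det Y(s)|\le\Psi_1(Y(s))\le\alpha$.

The left-hand side of (9) has determinant one, so $\det Y(s)$ has no zeros in the disc. The function $\alpha-\ln|\det Y(s)|$ is therefore harmonic and nonnegative there, and it equals $\alpha$ at $s=0$. By Harnack's inequality it is at most $3\alpha$ for $|s|\le1/(8K)$. For such $s$,

$$\Psi_1(Y(s)^{-1})=\Psi_1(Y(s))-\ln|\det Y(s)|\le3\alpha.$$

It remains to invert (9) and apply (8). □

**Lemma 4.2** *If $\Psi_K(F(\nu_a))\le\alpha$ for all $a$, then at most $4\alpha+2\xi T$ singular values of $U$ exceed $9K/\xi$.*

*Proof* By (4) and Lemma 4.1, $\Psi_{2K}(F(x))\le4\alpha$ on $\mathcal E$. Since $\sigma_i(F-I)\le\sigma_i(F)+1\le\frac32\max\{\sigma_i(F),2K\}$, we also have $\Psi_{3K}(F(x)-I)\le4\alpha$ on $\mathcal E$.

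Suppose that $j\ge1$ singular values of $U$ exceed $9K/\xi$. Let $V_1$ and $V_2$ contain the corresponding left and right singular vectors, and put

$$\varphi(x)=\det\big(V_1^T(F(x)-I)V_2\big)=(-1)^j\det\begin{bmatrix}I-xU&xUV_2\\V_1^T&0\end{bmatrix}.$$

The second equality uses $\det(I-xU)=1$. Only $T$ rows of the last matrix depend on $x$, and they are affine in $x$. Thus $\varphi$ is a polynomial of degree at most $T$, whatever the value of $j$. Its coefficient of $x^j$ is $\sigma_1(U)\cdots\sigma_j(U)$, and $|\varphi|\le(3K)^je^{4\alpha}$ on $\mathcal E$.

The Bernstein–Walsh inequality [24, Theorem 5.5.7] states that

$$|\varphi(x)|\le e^{T\mathcal G(x)}\max_{\mathcal E}|\varphi|,$$

where $\mathcal G$ is the Green function of the complement of $\mathcal E$ with pole at infinity. The set $\mathcal E$ is the preimage of $[-1,1]$ under a quadratic polynomial, so

$$\mathcal G(x)=\tfrac12|\operatorname{Re}u|,\qquad\text{where}\quad\cosh u=\frac{1+\xi^2-2x^2}{1-\xi^2}.$$

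On the circle $|x|=\xi$ we have

$$\tfrac12(\operatorname{Re}u)^2\le2|\sinh(u/2)|^2=|\cosh u-1|\le\tfrac{16}{3}\xi^2,$$

and hence $\mathcal G(x)\le2\xi$. Cauchy's estimate on this circle gives

$$(9K/\xi)^j\le(3K/\xi)^j\,e^{4\alpha+2\xi T}.$$

Since $\ln3>1$, we obtain $j\le4\alpha+2\xi T$. □

We can now state the estimate on which the lower bound rests.

**Lemma 4.3** *Let a randomized algorithm make at most $T\le d/2$ products with $H$, and let $\mathcal W$ be the span of its queries. For every $\alpha>0$, the following event has probability at most $2pe^{-\alpha d/4}$: the matrix $X$ is regular, and the restriction $H|_{\mathcal W}:\mathcal W\to\mathbb R^m$ has more than $5\alpha+2\xi T$ singular values below $\xi/(30K^2)$.*

*Proof* We fix the random choices of the algorithm. Further queries cannot decrease the number of small singular values, so we may assume that $\dim\mathcal W=T$ and apply Lemma 3.1. By Lemma 3.2, all blocks satisfy $\Phi(Z_a)\le\alpha$ outside an event of probability $2pe^{-\alpha d/4}$. We assume that they do and that $X$ is regular.

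By (6), $F(\nu_a)=Z_a^+B_a$, where $Z_a^+$ is the pseudoinverse and $\|B_a\|\le1.2\sqrt m\le K\sqrt d/12$. Hence $\Psi_K(F(\nu_a))\le\Phi(Z_a)\le\alpha$.

Lemma 4.2 now shows that at most $4\alpha+2\xi T$ singular values of $I-\xi U$ exceed $10K$. So at most that many singular values of $F(\xi)$ lie below $1/(10K)$. Since $33>12e$, at most $\alpha$ singular values of $Z_1$ lie below $\sqrt d/33$.

Consequently $\|B_1u\|=\|Z_1F(\xi)u\|\ge\sqrt d\,\|u\|/(330K)$ on a subspace of codimension at most $5\alpha+2\xi T$. On this subspace

$$\|HWu\|=\frac1m\|XDBu\|\ge\frac{0.8\,\xi}{\sqrt m}\|B_1u\|\ge\frac{\xi}{30K^2}\|u\|.\qquad\square$$

## 5 Lower bound for integer data

We may assume that $\kappa\le m^2$. Lowering $\kappa$ to $m^2$ shrinks the class of problems and leaves (3) unchanged. We put

$$\lambda=2/\sqrt\kappa,\qquad\xi=3000K^2\lambda,\qquad A_0=H+\lambda I.$$

If $\xi>1/2$, then $\sqrt\kappa=O(\ln^2m)$ and (3) is trivial. So we assume $\xi\le1/2$, and we note that $\xi\ge\lambda\ge2/m$. The threshold in Lemma 4.3 equals $100\lambda$.

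For regular $X$ the nonzero eigenvalues of $H$ have moduli in $[0.64\xi,\,1.44]$. The singular values of $A_0$ then lie in $[\lambda,\,1.5]$. Let $\Pi$ be the orthogonal projector onto the kernel of $X^T$, so that $\Pi A_0=\lambda\Pi$. We denote the coordinate vectors by $e_i$.

**Lemma 5.1** *Let $X$ be regular, let $1\le g\le m$, and suppose that*

$$\sum_{i\le g}\|(I-\Pi)e_i\|^2\le g/10. \tag{10}$$

*Suppose that a subspace $\mathcal W$ contains, for at least $g/2$ indices $i\le g$, a vector $x_i$ with $\|A_0x_i-e_i\|\le0.55$. Then $H|_{\mathcal W}$ has more than $g/5$ singular values below $100\lambda$.*

*Proof* Let $\mathcal V\subset\mathcal W$ be spanned by the right singular vectors belonging to these singular values. For each index in question, $\lambda\|x_i\|\le\|A_0x_i\|\le1.55$, so $\|Hx_i\|\le3.1$. Hence $\lambda x_i$ lies within $0.031$ of $\mathcal V$.

Since $\lambda\Pi x_i=\Pi A_0x_i$, the vector $\Pi e_i$ lies within $0.6$ of $\Pi\mathcal V$. The projection of $e_i$ onto $\Pi\mathcal V$ therefore has squared norm at least $0.64-\|(I-\Pi)e_i\|^2$. Summing over these indices gives $\dim\mathcal V\ge0.32g-0.1g>g/5$. □

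Next we round the matrix to integers. This needs care, because exact integer products carry arithmetic information, which Sect. 6 will exploit. We use discrete Gaussian rounding and add queries to keep a kernel lattice fine. A similar device was used for linear sketches by Gribelyuk et al. [15].

We equip the space of real symmetric matrices with the Frobenius norm and let $\mathcal L$ be the lattice of its integer matrices. We put $\rho(Y)=\exp(-\pi2^{-\ell}\|Y\|_F^2)$ and extend $\rho$ to countable sets by summation. The *rounding* of a real symmetric matrix $A_*$ is the random matrix $\hat A\in\mathcal L$ drawn with probability proportional to $\rho(\hat A-A_*)$.

We need two facts from [22, Lemmas 3.3 and 4.4 and the proof of the latter, with $\epsilon=1/3$]. Suppose that a lattice $\mathcal L'$ of rank $r$ contains $r$ independent vectors of length at most $2^{\ell/2}/\sqrt{\ln(8r)}$.

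(a) The sum $\rho(\mathcal L'+Y)$ changes by a factor of at most $2$ when $Y$ is translated within the real span of $\mathcal L'$.

(b) For $\mathcal L'=\mathcal L$, the rounding satisfies $\|\hat A-A_*\|_F\le2^{\ell/2}\sqrt r$ with probability at least $1-2^{1-r}$.

**Lemma 5.2** *Let an algorithm make at most $\tau$ products of $\hat A$ with integer vectors whose entries have modulus at most $2^w$, where $w\ge\ell$. Then there is a randomized algorithm which makes at most $17w\tau/\ell$ products with $A_*$ and has the following property. For every $A_*$, it gives each set of outputs at least $4^{-\tau}$ times the probability which the first algorithm gives it.*

*Proof* We fix the random choices of the first algorithm. We call a rational subspace $\mathcal W$ *clean* if every integer vector outside $\mathcal W$ is at distance at least $2^{-\ell/8}$ from it. Let $\mathcal W_0=\{0\}$. To obtain $\mathcal W_i$, we add the $i$th query to $\mathcal W_{i-1}$. We then add violating integer vectors one at a time, by a fixed rule, until the subspace is clean.

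The covolume of $\mathcal W\cap\mathbb Z^m$ is always at least one. A query multiplies it by at most $\sqrt m\,2^w\le2^{2w}$, and a violating vector multiplies it by at most $2^{-\ell/8}$. Hence $\dim\mathcal W_\tau\le\tau+16w\tau/\ell\le17w\tau/\ell$.

The dual of the lattice $\mathcal W_i^\perp\cap\mathbb Z^m$ is the projection of $\mathbb Z^m$ onto $\mathcal W_i^\perp$, whose nonzero vectors have length at least $2^{-\ell/8}$. By the transference theorem [1], the last successive minimum of a lattice times the first minimum of its dual is at most the rank. So $\mathcal W_i^\perp$ has a basis of integer vectors $u_j$ of length at most $m2^{\ell/8}$.

Let $\mathcal L_i$ consist of the matrices in $\mathcal L$ which vanish on $\mathcal W_i$. The matrices $u_ju_{j'}^T+u_{j'}u_j^T$ belong to $\mathcal L_i$ and have norm at most $2m^22^{\ell/4}$. They span all real symmetric matrices which vanish on $\mathcal W_i$. Since $\ell\ge C_0\ln m$, fact (a) applies to every $\mathcal L_i$.

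Suppose that step $i$ reveals the restriction of $\hat A$ to $\mathcal W_i$. This answers the query and amounts to revealing the coset $\mathcal C_i=\hat A+\mathcal L_i$. Given the past, a coset $\mathcal C_i\subset\mathcal C_{i-1}$ occurs with probability

$$\rho(\mathcal C_i-A_*)\,/\,\rho(\mathcal C_{i-1}-A_*). \tag{11}$$

The new algorithm learns $A_*$ on $\mathcal W_i$. It then samples from (11) with $A_*$ replaced by any symmetric matrix which agrees with $A_*$ on $\mathcal W_i$. By (a), the numerator and the denominator each change by a factor of at most $2$. Multiplying over the steps proves the claim. □

*Proof of Theorem 2.1* Let $\hat A$ be the rounding of $2^{\ell-1}A_0$. We use the data

$$A=[\,\hat A\ \ \ 2^{\ell-1}I\,],\qquad\Theta=\operatorname{diag}(2^\ell I,\ I),\qquad R_d=I. \tag{12}$$

A product with $A$ or $A^T$ requires one product with $\hat A$. Writing $\hat A=2^{\ell-1}(A_0+\Delta)$, we have

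$$\bar G:=2^{2-3\ell}G=(A_0+\Delta)^2+(2^{-\ell}+2^{2-3\ell})I.$$

Suppose that $X$ is regular and that the bound in (b) holds. Then $\|\Delta\|\le2m2^{-\ell/2}$. Since $\lambda\ge2/m$ and $\ell\ge C_0\ln m$, it follows that $\|\bar G-A_0^2\|\le\lambda^2/100$. Hence $G$ has condition number at most $4/\lambda^2=\kappa$, the data satisfy A1, and $A$ has condition number at most $2$. If $y$ satisfies (2) for $f=e_i$, then $\bar y=2^{3\ell-2}y$ has norm at most $2/\lambda^2$, and so

$$\|A_0^2\bar y-e_i\|\le0.55. \tag{13}$$

We now set

$$\alpha=4S/d+8,\qquad g=\lceil50\alpha\rceil,\qquad\beta=\lceil17w/\ell\rceil,\qquad T=g(\beta t+2),$$

and we suppose, for a contradiction, that

$$\beta t+2\le\min\Big\{\frac1{20\xi},\ \frac d{2g}\Big\}. \tag{14}$$

Then $T\le d/2$ and $5\alpha+2\xi T\le g/5$.

We run the set-up once and the backsolve for $f=e_1,\dots,e_g$. Let $\mathcal S$ be the event that $X$ is regular, that (10) holds, and that (13) holds for at least $g/2$ of the scaled outputs $\bar y_i$. This event depends only on $X$ and on the outputs.

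The sum in (10) has mean $gpd/m\le g/100$, so (10) fails with probability at most $0.1$. Regularity and the bound in (b) each fail with probability at most $0.01$. For data satisfying A1, Markov's inequality shows that at least half of the backsolves succeed with probability at least $1/3$. Therefore $\Pr[\mathcal S]\ge1/4$.

Now we replace the result of the set-up by a fixed string of $S$ bits. The $g$ backsolves become an algorithm which makes at most $gt$ products with $\hat A$ and has no other information about it. We simulate this algorithm by Lemma 5.2, and then we query the vectors $\bar y_i$ and $x_i=A_0\bar y_i$. This takes at most $T$ products with $H$ in total.

If $\mathcal S$ occurs in the simulation, then Lemma 5.1 shows that the event of Lemma 4.3 occurs. So for each fixed string the probability of $\mathcal S$ is at most $4^{gt}\cdot2pe^{-\alpha d/4}$. We sum over the strings and use $gt\le d/2$:

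$$\Pr[\mathcal S]\le2^S\cdot2^d\cdot2p\,e^{-S-2d}\le2pe^{-d}<1/4.$$

Thus (14) is false. Since $d\ge cm/\ln^2m$, we have

$$\frac1{20\xi}\ge\frac{c\sqrt\kappa}{\ln^2m},\qquad\frac d{2g}\ge c\min\Big\{d,\frac{d^2}S\Big\},$$

and (3) follows. For real data we take $\hat A=2^{\ell-1}A_0$ and $\beta=1$, and we omit Lemma 5.2. □

The constraint matrix in (12) is well conditioned, and $\Theta$ takes only two values. The ill-conditioning of $G$ appears when the barrier scaling separates large variables from small ones, as it does near the optimum.

## 6 Preconditioner attaining the bound

We use two steps, as in [13]. We first add a small regularization to the matrix and then compute a preconditioner for the result. Here the purpose of the regularization is arithmetic.

Let $N\ge36$ be a power of $6$ which bounds $2^\ell$, $m$, $\|G\|$ and $\|G^{-1}\|$. Under A1 we have $\|G\|\ge1$ and hence $\|G^{-1}\|\le\kappa$, so we can take $N=2^{O(\ell)}$. We put $P=N^{17}$.

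We draw $\eta_1,\dots,\eta_{2m-1}$, $u_1$, $u_2$ and the entries of a vector $v\in\mathbb Z^m$ independently and uniformly from $\{0,\dots,N^{10}-1\}$. We define the symmetric integer matrix

$$M=I+P\Big(N^{15}G+[\eta_{i+j-1}]_{i,j}+u_1\operatorname{diag}(1,\dots,m)+u_2I\Big). \tag{15}$$

A product with $M$ costs one product with $G$. The three random terms have total norm at most $3N^{11}$. Hence $M$ is positive definite, and

$$\|N^{-32}M-G\|\le4N^{-4},\qquad\|M\|\le P^2,\qquad\|M^{-1}\|\le2N^{-31}. \tag{16}$$

The congruence $M\equiv I\pmod P$ will make lifting cheap, following [19]. The random terms make the group $\mathbb Z^m/M\mathbb Z^m$ cyclic; see [10] for related results on random integer matrices.

**Lemma 6.1** *With probability at least $2/3$ we have $M\mathbb Z^m+\mathbb Zv=\mathbb Z^m$.*

*Proof* If the equality fails, then for some prime $\mathfrak p$ there is a nonzero vector $x$ modulo $\mathfrak p$ with $Mx\equiv0$ and $v^Tx\equiv0$. This is impossible for $\mathfrak p=2,3$. Each of our random numbers falls into a given residue class with probability at most $1/\mathfrak p+N^{-10}$.

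Let $5\le\mathfrak p\le N^6$. Fix $x$ and let $x_j$ be its last nonzero entry. The congruence $Mx\equiv0$ is a nonsingular triangular system in $\eta_j,\dots,\eta_{j+m-1}$. So both congruences hold with probability at most

$$(1/\mathfrak p+N^{-10})^{m+1}\le1.1\,\mathfrak p^{-m-1}.$$

Up to scaling there are fewer than $\mathfrak p^m/(\mathfrak p-1)$ vectors $x$. These primes therefore contribute at most $1.1\sum_{j\ge5}1/(j(j-1))=0.275$.

Let $\mathfrak p>N^6$, and put $M_0=M-Pu_2I$. The discriminant of the characteristic polynomial of $M_0$ is a polynomial in $u_1$ of degree $m(m-1)$. It is nonzero because $\operatorname{diag}(1,\dots,m)$ has distinct eigenvalues, so it vanishes with probability at most $N^{-8}$. Otherwise its modulus is at most $(2P^2)^{m^2}\le N^{35m^2}$, and it has at most $6m^2$ prime factors above $N^6$.

Each of these prime factors divides $\det M$ for at most $m$ residues of $u_2$. Outside an event of probability $12N^{-3}$, none of them divides $\det M$. A kernel of dimension two or more would force a double root of the characteristic polynomial. So the kernel of $M$ then has dimension at most one modulo every $\mathfrak p>N^6$.

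Finally, $\det M\le N^{34m}$ has at most $6m$ prime factors above $N^6$. For each of them, $v$ is orthogonal to the kernel with probability at most $2N^{-6}$. The total failure probability is at most $0.275+N^{-8}+12N^{-3}+12N^{-5}<1/3$. □

A *lifting step* [8] takes $r\in\mathbb Z^m$, forms the digit vector $a=r\bmod P$ with entries in $[0,P)$, and replaces $r$ by the integer vector $(r-Ma)/P$. It costs one product with $M$. After $j$ steps we have

$$r=Mz+P^jr', \tag{17}$$

where $r'$ is the *end vector* and the *digit sum* $z=\sum_{i<j}P^ia_i$ has entries in $[0,P^j)$. A step maps the ball of radius $2\sqrt mP^2$ into itself. We write $\langle a\rangle_b$ for the residue of $a$ modulo $b$ of least modulus, taken entrywise for vectors.

---

**CHECKPOINT PRECONDITIONER**

**Input** The operator $u\mapsto Gu$, the bound $N$ and the number $k$.

**Parameters** $P=N^{17}$ and $h=\lfloor4m/k\rfloor+1$.

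**Set-up**

1. Draw $M$ and $v$.
2. Make $kh$ lifting steps from $v$. Store the end vector $v_j$ reached after $jh$ steps, for $j=0,\dots,k$. Accumulate the inner product of $v$ with the digit sum.
3. Recover from it the reduced fraction $v^TM^{-1}v=q_1/q$.
4. Store $q$, the number $\omega=q_1^{-1}P^{(k+1)h+4}\bmod q$, and the random numbers in (15).

**Backsolve**

1. Make $h+1$ lifting steps from $f$, with digit sum $z$, and accumulate the numbers $v_j^Tz$. Compute
$$\zeta_j=\big\langle(v_j-P^hv_{j+1})^Tz\big\rangle_{P^{h+1}}\quad(0\le j<k),\qquad\zeta=\Big\langle q\sum_{j<k}P^{jh}\zeta_j\Big\rangle_{P^{kh}}.$$
2. Write $\omega\zeta\bmod q=\sum_{j=1}^kc_jP^{(k-j)h}$ with $0\le c_j<P^h$. Make $h$ lifting steps from $\sum_jc_jv_j$, and call the end vector $r_*$.
3. Make four lifting steps from $P^4f-r_*$, with digit sum $z'$. Return $y=N^{32}P^{-4}\langle z'\rangle_{P^4}$.

---

The first step of the backsolve finds the class of $f$ in the cyclic group. The second finds a short vector in the class of $P^4f$, which serves as the residual. The third solves a system whose solution is a short integer vector.

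*Proof of Theorem 2.2* We assume the conclusion of Lemma 6.1, and we write $a\sim b$ when $a-b\in M\mathbb Z^m$.

*Set-up.* By (17), the accumulated number is congruent to $q_1/q$ modulo $P^{kh}$. The denominator $q$ divides $\det M$, which is coprime to $P$, and (16) gives $0\le q_1\le q\le P^{2m}$. Since $P^{kh}\ge P^{4m+1}>2P^{4m}$, the fraction is unique and the extended Euclidean algorithm recovers it [12, Sect. 5.10].

Every integer vector has the form $Ma+jv$, so its inner product with $qM^{-1}v$ is an integer. Hence $qv\sim0$, and $qM^{-1}$ is an integer matrix.

*Step 1.* We write $v_j=Mz_j+P^hv_{j+1}$ as in (17). We have $f\equiv Mz\pmod{P^{h+1}}$ and $M$ is symmetric, so

$$z_j^Tf\equiv(v_j-P^hv_{j+1})^Tz\pmod{P^{h+1}}.$$

Since $|z_j^Tf|\le N^2P^h<P^{h+1}/2$, it follows that $\zeta_j=z_j^Tf$.

The identity $v=M\sum_{j<k}P^{jh}z_j+P^{kh}v_k$ now shows that the integer $q\,v^TM^{-1}f$ is congruent to $\zeta$ modulo $P^{kh}$. By (16) its modulus is at most $q$, so it equals $\zeta$. Let $f\sim\mu v$ with $\mu$ an integer. Then $\zeta\equiv\mu q_1\pmod q$.

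*Step 2.* We have $v_j\sim P^{(k-j)h}v_k$ for all $j$. Therefore

$$P^hr_*\ \sim\ \sum_jc_jv_j\ \sim\ \mu P^{(k+1)h+4}v_k\ \sim\ P^{h+4}f.$$

As $P$ is coprime to $\det M$, we obtain $r_*\sim P^4f$. From (17) and $\|v_j\|\le2\sqrt mP^2$ we get $\|r_*\|\le(2k+1)\sqrt mP^2\le P^3$.

*Step 3.* The vector $M^{-1}(P^4f-r_*)$ is integer and congruent to $z'$ modulo $P^4$. By (16) its norm is below $P^4/2$, so it equals $\langle z'\rangle_{P^4}$. Thus $N^{-32}My=f-P^{-4}r_*$. Using (16) and $\|f\|\ge1$, we find $\|y\|\le4N\|f\|$ and

$$\|Gy-f\|\le16N^{-3}\|f\|+P^{-1}\le\|f\|/N\le2^{-\ell}\|f\|.$$

*Cost.* The set-up makes $kh\le5m$ lifting steps, and a backsolve makes $2h+5\le8m/k+7$. Each step needs one product with $A^T$ and one with $A$, on vectors with entries of $O(\ell)$ bits. The checkpoints take $O(km\ell)$ bits. The long scalars take $O(kh\ell)=O(m\ell)$ bits in total.

The long digit sums are never stored, because their inner products are accumulated digit by digit. The vector $\sum_jc_jv_j$ is not stored either. We start from zero and, before the $i$th lifting step, add $\sum_jc_{j,i}v_j$, where $c_{j,i}$ is the $i$th base-$P$ digit of $c_j$. The part not yet added is a multiple of $P$, so the digit vectors and $r_*$ are unchanged. All intermediate vectors then have entries of $O(\ell)$ bits, which gives the stated memory bound. □

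## 7 Conclusions

We have determined, up to logarithmic factors, the worst-case value of memory in matrix-free preconditioning. For integer data of logarithmic length, polynomial condition number and exact products, a backsolve with $k$ stored vectors needs about $\min\{\sqrt\kappa,m/k\}$ products. When $k\le m/\sqrt\kappa$, any substantially better guarantee for a limited-memory preconditioner, including partial Cholesky, has to assume more than a bound on the condition number. With more memory, the checkpoint preconditioner is nearly optimal.

The results have limits. They count products and not other arithmetic, of which the checkpoint backsolve uses $\tilde O(m^2)$ word operations besides the products with $G$. They concern backsolves with one matrix and give no lower bound for a complete interior point run. The constants in the lower bound are large, and we make no claim about practical performance. Finally, the upper bound depends on exact integer products. We have not determined whether $O(m/k)$ products suffice for real data or for floating-point products.
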